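# The golden ratio as the price of a self-adaptive stepsize for split feasibility problems with a Lagrange multiplier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We compare the self-adaptive CQ-type algorithm of Jailoka, Suanoom, Khuangsatung and Suantai with its fixed-stepsize counterpart on one and the same split feasibility problem. The anchoring parameters are $1/(k+1)$, the relaxation parameter $\mu\in(0,4)$ is constant, and the minimum-norm solution is assumed to have a nonzero minimal Lagrange multiplier. We find the exact asymptotic law of the fixed-stepsize method and take its limit at the largest admissible stepsize as a benchmark. For $\mu=2(\sqrt5-1)$, the self-adaptive iteration count is asymptotically at most $(1+\sqrt5)/2$ times the benchmark. This holds as the tolerance tends to zero for finite-dimensional polyhedral problems, and along a sequence of tolerances for general closed convex sets in Hilbert spaces. The factor is attained, and every other $\mu$ has a larger worst case. When the solution is interior to the constraint set, we determine the sharp factor for every $\mu$. It has three regimes and tends to infinity as $\mu\to4$.

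2010 *Mathematics Subject Classification.* 47J25, 65K05, 90C25.

Key words and phrases. *split feasibility problems, CQ algorithms, self-adaptive stepsizes, iteration counts, Lagrange multipliers.*

## 1. Introduction

Let $A,B:H_1\to H_2$ be bounded linear operators between real Hilbert spaces, and let $C\subseteq H_1$ and $Q,\tilde Q\subseteq H_2$ be closed convex sets. The *two-operator split feasibility problem* asks for a point of

$$\Gamma=\{x\in C: Ax\in Q,\ Bx\in\tilde Q\}. \tag{1.1}$$

For $A=B$ and $Q=\tilde Q$ this is the problem of Censor and Elfving [5], usually solved by Byrne's CQ algorithm [3]. Infeasibility of a point of $C$ is measured by

$$g(x)=\tfrac14\left(\|(I-P_Q)Ax\|^2+\|(I-P_{\tilde Q})Bx\|^2\right). \tag{1.2}$$

Its gradient is Lipschitz continuous with constant $L=\frac12\|A^*A+B^*B\|\le\max\{\|A\|^2,\|B\|^2\}$.

In 2024, Jailoka et al. [10], extending work of Vinh et al. [17], studied the iteration

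$$x_{k+1}=P_C\big[(1-\beta_k)\big(x_k-\lambda_k\nabla g(x_k)\big)\big]. \tag{1.3}$$

A fixed stepsize $\lambda_k=\lambda\in(0,2/L)$ requires information on the operator norms. They used instead a stepsize of the type introduced by Polyak [15] and López et al. [12],

$$\lambda_k=\frac{\mu_k\,g(x_k)}{\|\nabla g(x_k)\|^2},\qquad \mu_k\in(0,4), \tag{1.4}$$

and proved strong convergence to $x^*=P_\Gamma0$ under standard control conditions, unless the process stops at another solution. In their first experiment they took $\beta_k=1/(k+1)$ and counted the iterations until $g(x_k)<\varepsilon$. The lowest counts came from (1.4), and they fell as $\mu_k$ approached $4$ [10, Table 2 and Remark 5.3].

Existing rate results do not say how far these observations extend. The $O(1/k)$ residual bounds of Sabach and Shtern [16] and Lieder [11] concern nonexpansive maps, and (1.4) does not in general define one. Barros et al. [1] allow quasi-nonexpansive maps in $\mathbb R^n$. Under a Hölder error bound with exponent $\gamma$, they bound the distance of Halpern iterates to the solution set by $O(\beta_k^{\gamma/(2-\gamma)})$, with a constant depending on the error bound. Without anchoring, Cegielski et al. [4] proved linear convergence under regularity assumptions, and He et al. [8] showed that the known worst-case orders of the Polyak stepsize are tight. None of these results compares the two stepsize rules on each individual problem. We therefore ask two questions.

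1. On a given problem, by what factor can (1.4) be slower than the best admissible fixed stepsize?
2. Which relaxation parameter makes this factor smallest?

We take $\beta_k=1/(k+1)$ and $\mu_k\equiv\mu$, and assume that the Lagrange multiplier $w$ of least norm at $x^*$ exists and is nonzero. Unless an iterate lands exactly in $\Gamma$, a fixed stepsize then needs asymptotically $\|w\|/(\lambda\sqrt{2\varepsilon})$ iterations. Letting $\lambda\uparrow2/L$ gives our benchmark. The answers are expressed by

$$\mu_*=2(\sqrt5-1),\qquad R(\mu)=\begin{cases}\dfrac4\mu, & 0<\mu\le\mu_*,\\[2mm] \dfrac{2}{\sqrt{4-\mu}}, & \mu_*\le\mu\le\frac83,\\[2mm] \dfrac{32}{3\sqrt3\,\mu(4-\mu)}, & \frac83\le\mu<4.\end{cases} \tag{1.5}$$

Suppose that $\mu\le\mu_*$ or $x^*\in\operatorname{int}C$. We prove that the ratio of the self-adaptive count to the benchmark has lower limit at most $R(\mu)$ as $\varepsilon\to0$. For finite-dimensional problems that are polyhedral near $x^*$, the same bound holds for the upper limit. For every $\mu$, problems in at most two variables come arbitrarily close to $R(\mu)$. Hence the unique minimax parameter is $\mu_*\approx2.472$, and its price is $R(\mu_*)=(1+\sqrt5)/2$. In contrast, $R(3.9)\approx15.8$.

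Sect. 2 introduces a change of variables used throughout. Sect. 3 treats fixed stepsizes and Sect. 4 proves the upper bounds for (1.4). Sect. 5 gives the matching examples and returns to the experiment of [10].

## 2. Preliminaries

Following Pierra [14], we work in $H_2\times H_2$, equipped with half the usual inner product. Put $Tx=(Ax,Bx)$ and $S=Q\times\tilde Q$. Then

$$g(x)=\tfrac12\|(I-P_S)Tx\|^2,\qquad \nabla g(x)=T^*(I-P_S)Tx,\qquad L=\|T\|^2.$$

We assume $\Gamma\ne\emptyset$ and write $N_K(x)$ for the normal cone of a convex set $K$ at $x$. A *multiplier* is a vector $w$ such that

$$w\in N_S(Tx^*)\quad\text{and}\quad -x^*-T^*w\in N_C(x^*). \tag{2.6}$$

We use two conditions.

- **(M)** A multiplier exists, and $P_C0\notin\Gamma$.
- **(P)** The spaces are finite-dimensional, and $C,Q,\tilde Q$ coincide with polyhedra near $x^*,Ax^*,Bx^*$, respectively.

By normal cone calculus [2], a multiplier exists under (P), and also if $T(C)$ meets $\operatorname{int}S$. For linear equations, its existence is the usual source condition of constrained Tikhonov regularization [13]. The multipliers form a closed convex set, which contains $0$ exactly when $P_C0\in\Gamma$.

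From now on (M) is assumed, and $w\neq0$ is the multiplier of least norm. Set

$$N^*(\varepsilon)=\frac{L\|w\|}{2\sqrt{2\varepsilon}}. \tag{2.7}$$

The two methods are as follows.

> **Algorithm A (self-adaptive).** Choose $\mu\in(0,4)$ and $x_1\in C$. Stop if $g(x_k)=0$. Otherwise apply (1.3) and (1.4) with $\beta_k=\frac1{k+1}$ and $\mu_k=\mu$.
>
> **Algorithm F (fixed).** Choose $\lambda\in(0,2/L)$ and $x_1\in C$. Apply (1.3) with $\beta_k=\frac1{k+1}$ and $\lambda_k=\lambda$.

These correspond to Algorithms 1 and 3 of [10]. Let $N_A(\varepsilon)$ and $N_F(\varepsilon)$ denote the first index $k$ at which the respective algorithm has $g(x_k)<\varepsilon$.

**Lemma 2.1** ([9]). *If $P=\{x\in\mathbb R^n:\langle a_i,x\rangle\le\alpha_i,\ 1\le i\le l\}$ is nonempty, there is $K$ such that $\operatorname{dist}(x,P)\le K\max_i(\langle a_i,x\rangle-\alpha_i)_+$ for all $x$.*

Multiply $T$ and $S$ by $L^{-1/2}$, and then dilate all sets and $x_1$ by a common factor. If $\varepsilon$ is rescaled like $g$, this preserves $N_A$, $N_F$, $N^*$ and $\lambda L$. **In all proofs we therefore assume $L=\|w\|=1$.** Define

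$$z_k=k(x_k-x^*),\qquad C_k=k(C-x^*),\qquad S_k=k(S-Tx^*),$$

$$r_k=(I-P_{S_k})Tz_k,\qquad v_k=T^*r_k,\qquad \rho_k=\|r_k\|=k\sqrt{2g(x_k)}.$$

The sets $C_k$ and $S_k$ contain $0$ and increase with $k$. Both algorithms become

$$z_{k+1}=P_{C_{k+1}}(z_k-\lambda_kv_k-x^*). \tag{2.8}$$

We also put

$$b=T^*w,\qquad \nu=-x^*-b,\qquad s_k=-\langle\nu,z_k\rangle,\qquad d_k=z_{k+1}-z_k,\qquad D_k=b-\lambda_kv_k,$$

and $\Gamma_0=\{x\in\Gamma:\langle x^*,x-x^*\rangle=0\}$.

**Lemma 2.2.** *Let $k\ge m\geq1$ and $p\in m(\Gamma_0-x^*)$, for example $p=0$. Then $p\in C_k$, $\langle b,p\rangle=\langle\nu,p\rangle=0$, and:*

(1) $\langle v_k,z_k-p\rangle\ge\rho_k^2$;

(2) $\langle b,z_k\rangle\le\langle w,r_k\rangle$ *and* $s_k\ge0$; *hence* $\langle x^*,z_k\rangle\ge-\rho_k$;

(3) $\rho_{k+1}^2\le\rho_k^2+2\langle v_k,d_k\rangle+\|d_k\|^2$;

(4) $\langle D_k+\nu-d_k,\,z_{k+1}-y\rangle\ge0$ *for all* $y\in C_{k+1}$.

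*Proof.* By (2.6), $\langle w,\cdot\rangle\le0$ on $S_k$ and $\langle\nu,\cdot\rangle\le0$ on $C_k$. Since $p\in C_k$ and $Tp\in S_k$, the numbers $\langle b,p\rangle$ and $\langle\nu,p\rangle$ are nonpositive. Their sum is $-\langle x^*,p\rangle=0$, so both vanish.

Let $q=Tz_k-r_k=P_{S_k}Tz_k$. The inequality $\langle r_k,q-Tp\rangle\ge0$ gives (1). The inequalities $\langle w,q\rangle\le0$ and $\langle\nu,z_k\rangle\le0$ give (2). As $q\in S_{k+1}$, we have $\rho_{k+1}\le\|r_k+Td_k\|$, which gives (3). Finally, (4) characterizes the projection in (2.8). □

**Lemma 2.3.** *Let $N$ be $N_A$ or $N_F$, and suppose that the corresponding sequence is infinite.*

(1) $\liminf_{\varepsilon\to0}N(\varepsilon)/N^*(\varepsilon)\le2\liminf_k\rho_k$.

(2) *If all $\rho_k$ are positive and $\rho_k\to\bar\rho<\infty$, then $N(\varepsilon)/N^*(\varepsilon)\to2\bar\rho$.*

*Proof.* The stopping test is $\rho_k<k\sqrt{2\varepsilon}$. If $\rho_k<c'$ and $\varepsilon=c'^2/(2k^2)$, then $N(\varepsilon)\le k=2c'N^*(\varepsilon)$. This proves (1). In (2) we have $N=N(\varepsilon)\to\infty$ and $\rho_N/N<\sqrt{2\varepsilon}\le\rho_{N-1}/(N-1)$. □

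## 3. Fixed-stepsize CQ-type algorithm and its iteration count

We first justify the use of $N^*$ as a benchmark.

**Theorem 3.1.** *Under (M), Algorithm F satisfies $k\sqrt{2g(x_k)}\to\|w\|/\lambda$. If no iterate belongs to $\Gamma$, then*

$$\lim_{\varepsilon\to0}\frac{N_F(\varepsilon)}{N^*(\varepsilon)}=\frac{2}{\lambda L}.$$

*Proof.* Let $\Psi_k=\frac\lambda2\rho_k^2+\langle x^*,z_k\rangle$. By Lemma 2.2(2),

$$\Psi_k\ge\frac\lambda2\Big(\rho_k-\frac1\lambda\Big)^2-\frac1{2\lambda}. \tag{3.9}$$

Lemma 2.2(4) with $y=z_k$ gives $\langle\lambda v_k+x^*,d_k\rangle\le-\|d_k\|^2$. Together with Lemma 2.2(3), this yields

$$\Psi_{k+1}-\Psi_k\le-(1-\lambda/2)\|d_k\|^2.$$

Thus $\Psi_k$ decreases to a finite limit $\Psi$, the sequence $\{\rho_k\}$ is bounded, and $d_k\to0$. In particular $z_k/k\to0$, that is, $x_k\to x^*$.

We have $\lambda r_k\in N_S(P_STx_k)$ and $-x^*-T^*(\lambda r_k)-d_k\in N_C(x_{k+1})$. The base points converge strongly to $Tx^*$ and $x^*$, so every weak cluster point of $\{\lambda r_k\}$ satisfies (2.6). Minimality of $w$ now gives $\liminf\lambda\rho_k\ge1$.

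Using Lemma 2.2(4) with $y=0$, and then Lemma 2.2(1), we obtain

$$\|z_{k+1}\|^2-\|z_k\|^2\le-2\langle\lambda v_k+x^*,z_k+d_k\rangle\le-2\Psi_k-\lambda\rho_k^2+o(1).$$

The right side has upper limit at most $-2\Psi-1/\lambda$. This number cannot be negative, because $\|z_k\|^2\ge0$. Hence $\Psi\le-1/(2\lambda)$, and (3.9) forces $\rho_k\to1/\lambda$. The last assertion follows from Lemma 2.3(2). □

**Remark 3.1.** Every admissible fixed stepsize has $2/(\lambda L)>1$, and this number tends to $1$ as $\lambda\uparrow2/L$. The benchmark thus represents the best tuning available to a user who knows $L$ exactly.

## 4. Self-adaptive CQ-type algorithm and its iteration count

If Algorithm A stops, then $N_A$ is bounded and all the upper bounds below are trivial. In the lemmas of this section we therefore use the following setting:

- $\{x_k\}$ is an infinite sequence generated by Algorithm A;
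- $\theta=\mu/2$, $\theta_*=\sqrt5-1$ and $c=R(\mu)/2$.

By Lemma 2.2(1), $v_k\ne0$. The stepsize rule and $\|T\|=1$ give

$$\lambda_k\|v_k\|^2=\theta\rho_k^2,\qquad \lambda_k\ge\theta. \tag{4.10}$$

**Lemma 4.4.** *Let $\gamma=\theta(2-\theta)$ and $\chi_k=\rho_k+\langle x^*,z_k\rangle\ge0$. For every $n$,*

$$\frac12\|z_{n+1}\|^2+\frac\gamma2\sum_{k=1}^n\rho_k^2+2\sum_{k=2}^{n+1}\chi_k\le\|z_1\|^2+2+\frac{2n}\gamma. \tag{4.11}$$

*In particular, $x_k\to x^*$.*

*Proof.* Lemma 2.2(4) with $y=0$ gives $\|z_{k+1}\|^2\le\langle z_k-\lambda_kv_k-x^*,z_{k+1}\rangle$. By Young's inequality, Lemma 2.2(1) and (4.10),

$$\|z_{k+1}\|^2\le\|z_k-\lambda_kv_k\|^2-2\langle x^*,z_{k+1}\rangle\le\|z_k\|^2-\gamma\rho_k^2+2\rho_{k+1}-2\chi_{k+1}.$$

Sum over $k\le n$. Use $2\rho_k\le\gamma\rho_k^2/2+2/\gamma$ for $k\le n$, and $2\rho_{n+1}\le2\|z_{n+1}\|\le2+\frac12\|z_{n+1}\|^2$ for the last term. □

The sharp constants need a finer energy. As in performance estimation [7], we combine valid one-step inequalities with suitable weights. Here some weights will depend on the current stepsize. For $m,p$ as in Lemma 2.2, $a\in[0,2]$ and $\kappa\ge0$, define

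$$V_k=\|z_k-p\|^2+2s_k-a\langle b,z_k\rangle+\kappa\rho_k^2,\qquad k\ge m. \tag{4.12}$$

In one-step estimates we omit the index $k$ from $r,v,\rho,\lambda,d,D$, and write $\Delta V=V_{k+1}-V_k$.

**Lemma 4.5.** *We have $V_k\ge-1$. For every $\sigma\in[0,2]$,*

$$\begin{aligned}\Delta V\le{}&2\langle w,r\rangle-2\lambda\rho^2+2\langle D,d\rangle-\|d\|^2-a\langle b,d\rangle\\&+\sigma\langle D-d,d\rangle+\kappa\big(2\langle v,d\rangle+\|d\|^2\big).\end{aligned} \tag{4.13}$$

*Proof.* The first assertion follows from $\langle b,z_k\rangle=\langle b,z_k-p\rangle\le\|z_k-p\|$. Lemma 2.2(4) with $y=p$ gives

$$\begin{aligned}\|z_{k+1}-p\|^2-\|z_k-p\|^2&=2\langle d,z_{k+1}-p\rangle-\|d\|^2\\&\le2\langle D,z_k-p\rangle+2\langle D,d\rangle-\|d\|^2-2s_{k+1}.\end{aligned}$$

By Lemma 2.2(1) and (2), $\langle D,z_k-p\rangle\le\langle w,r\rangle-\lambda\rho^2$. Lemma 2.2(4) with $y=z_k$ gives $\langle D-d,d\rangle\ge s_{k+1}-s_k\ge-s_k$, and so $-2s_k\le\sigma\langle D-d,d\rangle$. Combining these estimates with Lemma 2.2(3) proves (4.13). □

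Our aim is to choose $a$ and $\kappa$ so that, for some $\omega>0$ and $k_0$ independent of $m$ and $p$,

$$\Delta V\le-\omega(\rho_k-c)\quad\text{whenever } k\ge\max\{m,k_0\}\text{ and }\rho_k,\rho_{k+1}\ge c. \tag{4.14}$$

**Lemma 4.6.** *If $\theta\le\theta_*$, then (4.14) holds with $a=\sqrt5/2$ and $\kappa=0$.*

*Proof.* Here $c=1/\theta$, so $\lambda c\ge1$ and $\theta_*c\ge1$. Let $\rho_k,\rho_{k+1}\ge c$. It suffices to bound $\Delta V$ by a fixed negative multiple of $\rho^2-c^2$. Put

$$\tau=1-a/2=0.44098\ldots,\qquad X=-\langle v,d\rangle,\qquad Y=\|d\|^2.$$

Lemma 2.2(3) and the inequality $\|d+2v\|^2\ge0$ give

$$2X-Y\le\rho^2-c^2,\qquad 4X-Y\le4\theta\rho^2/\lambda. \tag{4.15}$$

**Case 1.** Suppose that $\lambda\le2.1$. Take $t=\min\{1,1/\lambda\}\in[\tau,1]$ and $\sigma=2(t-\tau)$. Then (4.13) reads

$$\Delta V\le2\langle w,r+tTd\rangle-2\lambda\rho^2+(a+2t)\lambda X-(a-1+2t)Y.$$

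The first term is at most $1/\lambda+\lambda(\rho^2-2tX+t^2Y)$. Therefore

$$\Delta V\le\frac1\lambda-\lambda\rho^2+a\lambda X-MY,\qquad M=a-1+2t-\lambda t^2. \tag{4.16}$$

If $M\ge a\lambda/2$, then (4.15) and $1/\lambda\le\lambda c^2$ give

$$\Delta V\le-\tau\lambda(\rho^2-c^2)\le-\frac\tau c(\rho^2-c^2).$$

This covers all $\lambda\le1$, for which $M=a+1-\lambda\geq a$.

Otherwise $\lambda>1$ and $M=a-1+1/\lambda$. Put $\alpha=a\lambda/2-M>0$ and

$$\alpha'=M-\alpha=\sqrt5-2+\frac2\lambda-\frac{\sqrt5\,\lambda}4.$$

The last expression decreases with $\lambda$ and exceeds $0.01$ at $\lambda=2.1$, so $\alpha'>0$. Moreover,

$$a\lambda X-MY=\alpha'(2X-Y)+\alpha(4X-Y).$$

Write $e=\lambda-2$. Since $4/\lambda=2-e+e^2/\lambda$, we have $4\alpha\le2+(2a+1)e$. The identities $(2a+1)\theta_*=4$ and $\theta_*^2=4-2\theta_*$ then give

$$4\alpha\theta\le2\theta_*+4e\le\lambda^2-\theta_*^2.$$

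Substituting in (4.16) and using (4.15), we get

$$\Delta V\le\frac{1-\theta_*^2\rho^2}{\lambda}+\alpha'(\rho^2-c^2)\le-\frac{\theta_*^2-\lambda\alpha'}{\lambda}(\rho^2-c^2).$$

As $\lambda\alpha'\le\lambda M<1.25$ and $\theta_*^2>1.52$, the right side is at most $-\frac18(\rho^2-c^2)$.

**Case 2.** Suppose that $\lambda>2.1$. Take $\sigma=0$ in (4.13) and maximize over $d$. This gives

$$\Delta V\le2\langle w,r\rangle-2\tau\lambda\langle b,v\rangle+\tau^2\|b\|^2-(2-\theta)\lambda\rho^2.$$

Let $\ell=0.52$ and $\ell'=\ell-\tau^2>0$. Young's inequality, applied first to the positive semidefinite form of $I-TT^*$, yields

$$\begin{aligned}2\langle w,r\rangle-2\langle b,v\rangle&\le\ell(1-\|b\|^2)+(\rho^2-\|v\|^2)/\ell,\\ 2(1-\tau\lambda)\langle b,v\rangle&\le\ell'\|b\|^2+(\tau\lambda-1)^2\|v\|^2/\ell'.\end{aligned}$$

Hence $\Delta V\le\ell-G(\theta)\rho^2$, where

$$G(\theta)=2\lambda-\frac1\ell-\theta\Big(\lambda-\frac1{\ell\lambda}+\frac{(\tau\lambda-1)^2}{\ell'\lambda}\Big).$$

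The expression in parentheses is positive, so $G(\theta)\ge G(\theta_*)$. Furthermore,

$$\begin{aligned}\lambda\big(G(\theta_*)-\ell\theta_*^2\big)&=\Big(2-\theta_*-\frac{\theta_*\tau^2}{\ell'}\Big)\lambda^2+\Big(\frac{2\tau\theta_*}{\ell'}-\frac1\ell-\ell\theta_*^2\Big)\lambda-\theta_*\Big(\frac1{\ell'}-\frac1\ell\Big)\\&\ge0.025\lambda^2+0.63\lambda-1.421>0\end{aligned}$$

for $\lambda\ge2.1$. Thus $\Delta V\le\ell(1-\theta_*^2\rho^2)\le-\ell\theta_*^2(\rho^2-c^2)$. □

**Lemma 4.7.** *If $\theta>\theta_*$ and $x^*\in\operatorname{int}C$, then (4.14) holds for suitable $a$ and $\kappa$.*

*Proof.* By Lemma 4.4, $x_{k+1}\in\operatorname{int}C$ for large $k$. The projection is then inactive, so $d=D$. Expanding (4.13) with (4.10), we obtain

$$\Delta V\le(1+\kappa-a)\|b\|^2+2\langle w,r-hTv\rangle-E\rho^2,$$

where

$$h=(1+\kappa-a/2)\lambda-\kappa,\qquad E=\big(2-(1+\kappa)\theta\big)\lambda+2\kappa\theta.$$

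Also $\|r-hTv\|^2\le W\rho^2$, with $W=1+\theta h(h-2)/\lambda$. We shall choose $a\ge1+\kappa$ so that $E$ has a fixed positive lower bound and $4W\le c^2E^2$. Then $\Delta V\le-E\rho(\rho-c)$, and (4.14) follows.

**Case 1.** Suppose that $\theta\le4/3$, so that $c^2=1/(4-2\theta)$. Take $a=2/\theta-1/2\in[1,\sqrt5/2]$ and $\kappa=a-1$. With $e=\lambda-2$, we have $h=1+ae/2$ and $E=4-2\theta+\theta e/2\ge\theta^2/2$. Thus

$$4W=4-2\theta+\theta e+(a^2-1)\frac\theta\lambda e^2,\qquad c^2E^2=4-2\theta+\theta e+\frac{\theta^2}{4(4-2\theta)}e^2.$$

The required inequality follows from

$$(a^2-1)\frac\theta\lambda\le\frac14\le\frac{\theta^2}{4(4-2\theta)}.$$

**Case 2.** Suppose that $\theta>4/3$. Take $\kappa=0$ and $a=2-4/(3\theta)\ge1$. Then $h=2\lambda/(3\theta)$, $E=(2-\theta)\lambda\ge\theta(2-\theta)$ and $cE=2h/\sqrt3$. Therefore

$$4W=\tfrac43(2h-1)\le\tfrac43h^2=c^2E^2.\qquad□$$

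We can now bound the iteration count.

**Theorem 4.2.** *Assume (M), and let $\mu\in(0,4)$ and $x_1\in C$.*

(1) *In all cases,* $\displaystyle\limsup_{\varepsilon\to0}\frac{N_A(\varepsilon)}{N^*(\varepsilon)}\le\frac{16\sqrt3}{\mu(4-\mu)}$.

(2) *If $\mu\le\mu_*$ or $x^*\in\operatorname{int}C$, then* $\displaystyle\liminf_{\varepsilon\to0}\frac{N_A(\varepsilon)}{N^*(\varepsilon)}\le R(\mu)$.

(3) *If the hypothesis of (2) and condition (P) hold, then* $\displaystyle\limsup_{\varepsilon\to0}\frac{N_A(\varepsilon)}{N^*(\varepsilon)}\le R(\mu)$.

*Proof.* (1) If $n<N_A(\varepsilon)$, then $\rho_k^2\ge2\varepsilon k^2$ for $k\le n$. By (4.11), $2\varepsilon n^3/3\le4n/\gamma^2+O(1)$. Hence $\limsup\sqrt{2\varepsilon}\,N_A(\varepsilon)\le2\sqrt3/\gamma$, which is the claim.

(2) Take $p=0$ and $\eta>0$. If $\rho_k\ge c+\eta$ for all large $k$, then (4.14) gives $V_k\to-\infty$, contrary to Lemma 4.5. Thus $\liminf\rho_k\le c$, and Lemma 2.3(1) applies.

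(3) Near $x^*$, both $g$ and $\Gamma_0$ are unchanged when the sets are replaced by the polyhedra in (P). Lemma 2.1 therefore provides $K$ such that

$$\operatorname{dist}(x,\Gamma_0)\le K\big(\sqrt{2g(x)}+|\langle x^*,x-x^*\rangle|\big) \tag{4.17}$$

for all $x\in C$ near $x^*$. Fix $\eta\in(0,1)$ and let $n$ be large. The constants $K_i$ below do not depend on $n$.

By (4.11), there is an integer $m\in[n,(1+\eta)n]$ with $\rho_m^2+\chi_m\le K_1$. Apply (4.17) to $x_m$ and multiply by $m$. We obtain $p\in m(\Gamma_0-x^*)$ with

$$\|z_m-p\|\le K(2\rho_m+\chi_m)\le K_2.$$

Since $\langle b,p\rangle=\langle\nu,p\rangle=0$, the energy (4.12) with this $p$ satisfies $V_m\le K_3$.

If $\rho_k\ge c+\eta$ for $m\le k\le m+J$, then $-1\le V_{m+J}\le K_3-J\omega\eta$. So $J$ is bounded independently of $n$, and some $k\in[n,(1+\eta)n+K_4]$ has $\rho_k<c+\eta$. For $n=\lceil(c+\eta)/\sqrt{2\varepsilon}\,\rceil$, this index satisfies $g(x_k)<\varepsilon$. Consequently,

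$$\limsup_{\varepsilon\to0}\frac{N_A(\varepsilon)}{N^*(\varepsilon)}\le2(1+\eta)(c+\eta).$$

Letting $\eta\to0$ completes the proof. □

**Remark 4.2.** The proofs have two immediate extensions.

(1) Only $T$ and $S$ enter the argument. Theorems 3.1 and 4.2 therefore hold for any finite number of operators, with the stepsize proposed in [10, Remark 3.2].

(2) Besides $\lambda\|v\|^2=\theta\rho^2$, the proof of Lemma 4.6 uses only $\theta\le\theta_*$, $\lambda c\ge1$ and $\theta_*c\ge1$. If $\mu_k\le\mu_*$ and $\mu_k\to\mu>0$, it applies for large $k$ with any $c>2/\mu$. Lemma 4.4 holds with $\gamma=\inf_k\mu_k(4-\mu_k)/4$. Parts (2) and (3) of Theorem 4.2 thus cover the choice $\mu_k=\mu k/(k+1)$ of [10] when $\mu\le\mu_*$.

## 5. Worst-case problems and the optimal parameter

In the first two examples, $C=H_1$, $A=B$ and $Q=\tilde Q$. We may then identify $(T,S)$ with $(A,Q)$.

**Example 5.1.** Let $H_1=H_2=\mathbb R$, $A=I$ and $Q=\{1\}$. Then $x^*=1$, $w=-1$ and $L=1$, and (2.8) becomes $z_{k+1}=(1-\theta)z_k-1$. If $|z_1+1/\theta|<1/\theta$, no $z_k$ vanishes and $\rho_k\to1/\theta$. Hence $N_A/N^*\to4/\mu$.

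The next example has a slow coordinate and an alternating one. Alternating orbits of the unanchored Polyak method appear in [8], and the feedback between the two coordinates resembles the self-stabilization described in [6].

**Example 5.2.** Let $1<\theta<2$, and put

$$\bar\lambda=\max\{2,3\theta/2\},\qquad \bar\jmath=\sqrt{\bar\lambda/\theta-1},\qquad \zeta=\frac{\bar\lambda-2}{2\bar\jmath}\ge0.$$

For small $\delta>0$, define $A:\mathbb R^2\to\mathbb R^3$ and $Q$ by

$$A(u_1,u_2)=(\delta^2u_1,\ \zeta\delta u_1,\ u_2),\qquad Q=A(-\delta^2,0)+\mathcal K,$$

$$\mathcal K=\{(y_1,y_2,y_3):y_1\le0,\ |y_3|\le\delta y_2\}.$$

Then $L=1$. The point $(-\delta^2,0)$ is a solution and every solution has $u_1\le-\delta^2$, so $x^*=(-\delta^2,0)$. A multiplier satisfies $w_2\le0$ and $\delta^2w_1+\zeta\delta w_2=\delta^2$, whence $w_1\ge1$. Since $(1,0,0)$ is a multiplier, it is the least one. Thus (M) and (P) hold.

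*The recursion.* For $z=(u_1,u_2)$, put

$$y=\delta^2u_1,\qquad h=|u_2|,\qquad q=\frac{h-\zeta y}{1+\delta^2}.$$

Where $y,q>0$, the residual is $r=(y,-\delta q,\pm q)$, with the sign of $u_2$, and $v=(\delta^2(y-\zeta q),\pm q)$. With $j=y/q$, the stepsize is

$$\lambda=\Lambda_\delta(j)=\theta\,\frac{1+\delta^2+j^2}{1+\delta^4(j-\zeta)^2}.$$

As long as $\lambda q>h$, the recursion (2.8) changes the sign of $u_2$ and acts by

$$(y,h)\mapsto\big(y-\delta^4(F-1),\ G\big),\qquad F=\lambda(y-\zeta q),\quad G=\lambda q-h. \tag{5.18}$$

*A fixed point.* The fixed points of (5.18) are determined by

$$\Lambda_\delta(j)=2(1+\delta^2+\zeta j),\qquad \lambda q(j-\zeta)=1.$$

At $\delta=0$, the first equation has the root $\bar\jmath$, with $\Lambda_0(\bar\jmath)=\bar\lambda$. Since

$$\bar\jmath-\zeta=\frac{\bar\lambda(2-\theta)}{2\theta\bar\jmath}>0$$

and $\theta>1$, we have $\theta\bar\jmath>\zeta$, so this root is simple. By the implicit function theorem, (5.18) has a fixed point with $y,q>0$ for small $\delta$, depending continuously on $\delta$. Its residual norm $\bar\rho_\delta$ satisfies

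$$\lim_{\delta\to0}\bar\rho_\delta=\frac{\sqrt{1+\bar\jmath^{\,2}}}{\bar\lambda(\bar\jmath-\zeta)}=\frac{2\sqrt{1-\theta/\bar\lambda}}{\bar\lambda(2-\theta)}=\begin{cases}\dfrac1{\sqrt{4-2\theta}},&\theta\le\frac43,\\[2mm]\dfrac4{3\sqrt3\,\theta(2-\theta)},&\theta\ge\frac43.\end{cases} \tag{5.19}$$

*Stability.* Let $J$ be the Jacobian of (5.18) at this fixed point. As $\delta\to0$,

$$\partial_hG\to\theta(1-\bar\jmath^{\,2})-1=2\theta-\bar\lambda-1\in(-1,1).$$

The eigenvalues of $J$ tend to this number and to $1$, so they are real for small $\delta$. The functions $F$ and $G$ are positively homogeneous of degree one. At the fixed point, Euler's identity gives $y\,\partial_yF+h\,\partial_hF=1$ and $y\,\partial_yG=h(1-\partial_hG)$. Hence

$$\det(I-J)=\delta^4(1-\partial_hG)/y>0.$$

The eigenvalue near $1$ is therefore smaller than $1$, and the fixed point is attracting. For a nonempty open set of starting points, all $\rho_k$ are positive and $\rho_k\to\bar\rho_\delta$.

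**Theorem 5.3.** *For every $\mu\in(0,4)$ and $\eta>0$, there is a problem satisfying (M) and (P), with $C=H_1$ and $\dim H_1\le2$, such that*

$$\lim_{\varepsilon\to0}\frac{N_A(\varepsilon)}{N^*(\varepsilon)}>R(\mu)-\eta$$

*for a nonempty open set of starting points. For $\mu\le\mu_*$, the limit can be made equal to $R(\mu)$.*

*Proof.* Use Example 5.1 for $\mu\le\mu_*$. For $\mu>\mu_*$, use Example 5.2 with $\delta$ small, together with (5.19) and Lemma 2.3(2). □

Define the *price* of $\mu$ as the supremum of $\liminf_{\varepsilon\to0}N_A/N^*$ over all problems satisfying (M) and all starting points. Define the *polyhedral price* as the supremum of $\limsup_{\varepsilon\to0}N_A/N^*$ over those that also satisfy (P).

**Corollary 5.1.** *Both prices attain their minimum over $\mu\in(0,4)$ only at $\mu_*=2(\sqrt5-1)$, and the minimum is $(1+\sqrt5)/2$. If the suprema are restricted to problems with $x^*\in\operatorname{int}C$, both prices equal $R(\mu)$ for every $\mu\in(0,4)$.*

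*Proof.* Both prices are at least $R(\mu)$ by Theorem 5.3. Theorem 4.2 gives equality for $\mu\le\mu_*$, and for all $\mu$ in the restricted class. The function $R$ is continuous, strictly decreasing on $(0,\mu_*]$ and strictly increasing on $[\mu_*,4)$. Finally, $R(\mu_*)=(1+\sqrt5)/2$. □

**Example 5.3.** In [10, Example 5.1], $C\subset\mathbb R^2$ is the disc with centre $(2,0)$ and radius $2$, and

$$Q=\tilde Q=\{u:3u_1+2u_2\le-3\},\qquad Au=(-u_1,0),\qquad Bu=(0,u_2).$$

Here $x^*=(1,-\frac32)\in\operatorname{int}C$, and (M) and (P) hold. From (2.6) we find $w=\big(\frac23(3,2),\frac32(3,2)\big)$ and $\|w\|^2=1261/72$. Table 1 compares the asymptotic formula of Theorem 3.1 with the published counts.

TABLE 1. Fixed-stepsize iteration counts for $\varepsilon=10^{-6}$

| $\lambda$ | $\lVert w\rVert/(\lambda\sqrt{2\varepsilon})$ | Count in [10, Table 2] |
|---|---|---|
| 0.5 | 5918.4 | 5919 |
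| 1 | 2959.2 | 2960 |
| 1.9 | 1557.5 | 1558 |

**Remark 5.3.** Three practical consequences follow.

(1) The advantage of parameters near $4$ observed in [10] depends on the problem. For $\mu=3.9$, Example 5.2 gives more than $15$ times the benchmark on an open set of starting points.

(2) The customary stepsize $\lambda=1/L$ has asymptotic count $2N^*$. Under (M) and (P), Algorithm A with $2\le\mu\le\mu_*$ never asymptotically exceeds this count.

(3) The possible gain from self-adaptation is unbounded. Take $C=\mathbb R^2$, $A=B=\operatorname{diag}(1,t)$ with $t\ge1$, and $Q=\tilde Q=\{1\}\times\mathbb R$. The first coordinate evolves as in Example 5.1, while $L=t^2$. For the corresponding starting points, $N_A/N^*\to4/(\mu t^2)$.

## Conclusion

For problems with a nonzero minimal Lagrange multiplier, anchoring parameters $1/(k+1)$ and a constant relaxation parameter, the best worst-case price of the stepsize (1.4) is the golden ratio. It is achieved only by $\mu=2(\sqrt5-1)$. The price refers to the lower limit of the iteration ratio in general, and also to the upper limit for problems that are polyhedral near the solution. If the solution is interior to $C$, formula (1.5) gives the price of every $\mu$.

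Two sharp constants remain undetermined. One is the price for $\mu>\mu_*$ when $x^*$ lies on the boundary of $C$. The other is the worst upper limit without (P). In both cases, Theorems 5.3 and 4.2(1) place the answer between $R(\mu)$ and $16\sqrt3/(\mu(4-\mu))$. We also do not know whether a nonconvergent sequence $\{\mu_k\}$ can improve on the golden ratio.
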